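# Almost Tight Message–Error Trade-offs for One-Round Instance-optimal Summation in the Shuffle Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private estimate of a sum is instance-optimal if its error scales with the largest input rather than with the a priori bound $U$. Dong, Luo, Fanti, Shi and Yi obtain error $O(\max_i x_i\cdot\log\log U/\varepsilon)$ in one shuffle round, with $1+\tilde O(\log U/\sqrt n)$ messages per user. We determine how far this can be improved. We consider one-round private-coin protocols with a common randomizer, constant $\varepsilon$, inverse-polynomial $\delta$ and $U\ge n$. Our bounds match up to factors polynomial in $\log n$ and $\log\log U$.

For error $\mathrm{polylog}(n)\cdot\max_i x_i$ with $1+o(1)$ messages, the overhead $\log U/\sqrt n$ is necessary. With exactly one message, the best ratio of error to $\max_i x_i$ is $\min\{n^{1/6}\log^{1/3}U,\ n^{3/10}\}$. With $r+o(1)$ messages, a polylogarithmic ratio is possible until $\log U$ reaches $n^{1-1/(2\cdot3^{r-1})}$. For $n\le\log U\le n^{O(1)}$, it takes $\Theta(\log\log n)$ messages. The lower bounds allow correlated messages of any length and any analyzer. We obtain the corresponding trade-offs in every fixed dimension.

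## 1 Introduction

In the *shuffle model* of differential privacy (DP), each of $n$ users turns their input into a few messages, and the analyzer sees only the multiset of all messages. In the *summation* problem, user $i$ holds $x_i\in\{0,\dots,U\}$ and the analyzer estimates $\mathrm{Sum}(D)=\sum_i x_i$. The worst-case error $O(U/\varepsilon)$ of the central model is achievable with a constant number of messages per user [BBGN20, GMPV20], and even with $1+o(1)$ [GKM+21].

**Instance-Awareness.** Since $U$ is usually far larger than the data, one prefers an error of $\rho\cdot\mathrm{Max}(D)$, where $\mathrm{Max}(D)=\max_i x_i$. We call $\rho$ the *ratio*. The usual route is to find a clipping threshold and then sum the clipped data, which takes two rounds. Dong, Luo, Fanti, Shi and Yi [DLF+24] merge the rounds by running one summation protocol per dyadic scale. Writing $L=\log U$, they get ratio $O(\log L/\varepsilon)$ with $1+\tilde O(L/\sqrt n)$ messages. Their error depends on $L$ logarithmically, but their overhead is linear in $L$ and vanishes only for $L\ll\sqrt n$.

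The linear term might look like an artifact. In frequency estimation, hashing removes a similar dependence on the domain size [LWY22].

**Problem Statement.** Is the overhead $L/\sqrt n$ necessary? More generally, what is the best ratio in one round for a given number of messages?

### 1.1 Our results

All results concern one-round private-coin protocols with a common randomizer, for constant $\varepsilon\le1$, $n^{-O(1)}\le\delta\le1/n$ and $U\ge n$. They are tight up to factors $(\log nL)^{O(1)}$.

| Expected messages | Prior work | Optimal ratio (this paper) |
|---|---|---|
| $1$ | root-mean-square error $\tilde\Theta(n^{1/6}U)$ in the worst case [BBGN19] | $\min\{n^{1/6}L^{1/3},\ n^{3/10}\}$ |
| $1+\eta$, with $\eta\le\frac12$ | ratio $O(\log L)$ with $\eta=\tilde O(L/\sqrt n)$ [DLF+24] | $1+\min\{\frac{L}{\eta\sqrt n},\ \frac{n^{1/6}}{\eta^{1/3}},\ n^{1/6}L^{1/3},\ n^{3/10}\}$ |
| between $r+\frac1{\log n}$ and $r+\frac12$ | the same protocol, up to $L\approx\sqrt n$ | $1+\min\{L/n^{1-1/(2\cdot3^{r-1})},\ n^{1/(2\cdot3^r)}\}$ |

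*Table 1: One-dimensional sums. Here $r=O(\log\log n)$ is a positive integer.*

#### 1.1.1 Contributions

**(1) Almost one message.** We find the whole trade-off between ratio and overhead (Theorems 5.5 and 6.4). In particular, a protocol with ratio $\mathrm{polylog}(n)$ and $1+\eta\le3/2$ messages has $\eta\ge L/(\sqrt n\,\mathrm{polylog}(n))$. For such ratios, both the overhead in [DLF+24] and its condition $n\gg\log^2U$ are necessary up to logarithmic factors.

**(2) More messages.** Each further message moves the largest feasible $L$ along the sequence $n^{1/2},n^{5/6},n^{17/18},\dots$ (Theorems 5.4 and 6.3). For $n\le L\le n^{O(1)}$, a polylogarithmic ratio takes $\log_3(\log n/\log\log n)\pm O(1)$ messages, whereas two rounds need only $2+o(1)$. Unlike the overhead bound, this separation concerns very large domains.

**(3) Higher dimensions.** Both trade-offs extend to every fixed dimension $d$ (Section 7). For $L\ge n$, the optimal ratio is $n^{1/2-1/(d+4)}$ with one message, and $n^{\frac12(d/(d+2))^r}$ with $r+o(1)$ messages.

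The main obstacle to a lower bound is secret sharing: a user's messages may be meaningless individually and still contribute exactly to a sum. We handle this by *thinning* the other users' messages at random. We show that a thinned sample still hides part of a user's input. We then show that it cannot do so at many more scales than it has messages.

## 2 Related Work

Instance-specific error through clipping has been studied in the central model [DY23] and in the multi-round shuffle model [HLY21]. The closest work to ours is [DLF+24]. We know of no earlier lower bound for its problem beyond those inherited from the central model and from worst-case summation. For the latter, single-message protocols have root-mean-square error $\tilde\Theta(n^{1/6})$ on $[0,1]$ [BBGN19], and $\tilde\Theta(n^{1/2-1/(d+2)})$ in fixed dimension $d$ [AFN+24]. Asi et al. [AFN+24] also prove multi-message bounds by enumerating subsets of the transcript. Section 4 explains why this does not suffice here.

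Our protocols combine known ingredients: domain partitioning [DLF+24], one message per digit [BBGN20], hashing under a uniform blanket [LWY22], and noise that cancels [GKM+21]. The exponent $3^{-r}$ already appears in the digit protocol of [BBGN20]. There the range is known and secret sharing does much better. We show that the exponent is optimal when the scale is unknown and $L\ge n$.

Our lower bound borrows the extraction of spread families from work on sunflowers [ALWZ21, KZ24], and a planted second-moment calculation from [MNSZ22]. Combining random subsampling with an information count follows the idea of Katz and Trevisan [KT00] for locally decodable codes. Using independent inputs to get independent posteriors follows [BBGN19].

## 3 Preliminaries

Fix a dimension $d\ge1$. Inputs lie in $\{0,\dots,U\}^d$ with $U\ge n$, and $L=\log U$, with logarithms in base 2. We use the $\ell_\infty$ norm and put $\mathrm{Max}(D)=\max_i\|x_i\|$. Using $\ell_2$ would change ratios by at most $\sqrt d$.

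We assume that $n$ is sufficiently large, $\varepsilon\in(0,1]$ is constant, $n^{-O(1)}\le\delta\le1/n$, and $r=O(\log\log n)$ is a positive integer. Implicit constants may depend on $d$ and on the constants in these assumptions. We write $A\lesssim B$ for $A\le B(\log nL)^{O(1)}$.

### 3.1 Differential Privacy

Every user applies the same randomizer $\mathcal R$, with private coins, to get a finite multiset over a countable alphabet. We write $+$ for multiset union. The analyzer receives the *transcript* $\sum_i\mathcal R(x_i)$. The protocol is $(\varepsilon,\delta)$-DP if, whenever $D$ and $D'$ differ in one input, every event $E$ about the transcript satisfies $\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$. From now on, "protocol" means an $(\varepsilon,\delta)$-DP protocol of this form.

The *cost* of a protocol is $\max_x\mathbb E|\mathcal R(x)|$. It has *ratio* $\rho\ge1$ if, for every $D$, its error is at most $\rho\,\mathrm{Max}(D)$ with probability at least $2/3$.

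**Lemma 3.1 (Poisson blanket).** *Let a multiset contain each element of a finite set an independent Poisson number of times, with a common mean. Suppose a subset $A$ receives $\lambda\ge c\log(2/\delta')/\varepsilon'^2$ elements in expectation, where $\varepsilon'\le1$ and $c$ is a large constant. Then adding a uniform element of $A$ is $(\varepsilon',\delta')$-indistinguishable from adding nothing.*

*Proof.* The likelihood ratio is $N_A/\lambda$, where $N_A$ counts the elements in $A$. This count is distributed as $\mathrm{Poi}(\lambda)$ or $1+\mathrm{Poi}(\lambda)$. By a Chernoff bound, the ratio lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$ except with probability $\delta'$. ∎

**Lemma 3.2 (from [FMT21, Theorem 3.1]).** *Suppose each user sends one message, whose probabilities under any two inputs differ by a factor of at most $\varepsilon^2n/(256\ln(4/\delta))$. Then the transcript is $(\varepsilon,\delta)$-DP.*

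**Lemma 3.3 ([Erd45]).** *If at least $N$ of the reals $y_1,y_2,\dots$ exceed $\gamma$ in absolute value, then their sum with independent uniform signs lies in any given closed interval of length $2\gamma$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.*

### 3.2 Two Rates

For cost $1+\eta$, the optimal ratio will be $1+\sqrt n/t_\eta$, where

$$t_\eta=\max\Big\{(\eta n/L)^{\frac1d},\ (\eta n)^{\frac1{d+2}},\ (n/L)^{\frac1{d+2}},\ n^{\frac1{d+4}}\Big\}.\tag{1}$$

For cost slightly above $r$, it will be $\rho_r$, defined by iterating a map $r$ times:

$$\varphi(u)=u\cdot\max\{n/L,\ u^2\}^{1/d},\qquad \rho_r=\min\{u\ge1:\varphi^{(r)}(u)\ge\sqrt n\}.\tag{2}$$

Losses in the individual steps do not accumulate with $r$.

**Lemma 3.4.** *Let $\Lambda,v_i,w_i\ge1$ satisfy $v_{i+1}\le\Lambda\varphi(v_i)$, $w_{i+1}\ge\varphi(w_i)/\Lambda$ and $w_0\ge\Lambda^{3d}v_0$. Then $w_i\ge v_i$ for all $i$.*

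*Proof.* As $\varphi$ is increasing, we may assume $v_{i+1}=\Lambda\varphi(v_i)$. Put $s_i=w_i/v_i$. Since $\varphi(su)\ge s\varphi(u)$ for $s\ge1$, we have $s_i\ge\Lambda^{3d-2i}\ge\Lambda^d$ for $i\le d$. For $i\ge d$ we have $v_i\ge\max\{1,n/L\}$, so $s_{i+1}\ge s_i^{1+2/d}/\Lambda^2\ge s_i$. ∎

## 4 A Straw-man Lower Bound

In this section and the next, fix a protocol with ratio $\rho$.

### 4.1 Hard Inputs

Let $\ell=\lfloor\log_nU\rfloor\ge L/(2\log n)$ and $\mathcal A=\{1/n,2/n,\dots,1\}^d$. For $j\in[\ell]$, a *scale-$j$ user* draws $a$ uniformly from $\mathcal A$, holds $n^ja$, and sends $S=\mathcal R(n^ja)$. Accuracy forces a small group's messages to reveal its largest input.

**Lemma 4.1.** *Let $(a_s,S_s)$, $s\in[k]$, be independent users at scales $j_1<\dots<j_k$, with $k\le n$. For $0<\gamma\le1$, there is a function $f$ with*

$$\Pr\big[\|f(S_1+\dots+S_k)-a_k\|>\gamma\big]\le\frac{450\,d\,k\rho^2}{n\gamma^2}.$$

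*Proof.* Form a dataset from $N=\lfloor n/k\rfloor\ge n/(2k)$ independent copies of the group, padded with zeros. Let $a^{(g)}$ be the value of $a_k$ in copy $g$. Both $\mathrm{Max}(D)$ and the norm of the total at lower scales are at most $n^{j_k}$. So with probability at least $2/3$, the output divided by $n^{j_k}$ is within $2\rho$ of $\sum_ga^{(g)}$.

Independently for each $g$, draw $\tilde a^{(g)}$ from the posterior of $a^{(g)}$ given the multiset sent by copy $g$. Replacing the $a^{(g)}$ by the $\tilde a^{(g)}$ preserves their joint law with the output. Hence $\|\sum_g(a^{(g)}-\tilde a^{(g)})\|\le4\rho$ with probability at least $1/3$.

Fix a coordinate. The differences in this coordinate are independent, identically distributed and symmetric. Let $q$ be the probability that one exceeds $\gamma$ in absolute value, and let $N'\sim\mathrm{Bin}(N,q)$ count those that do. Cover $[-4\rho,4\rho]$ by at most $5\rho/\gamma$ intervals of length $2\gamma$, and condition on the absolute values. Lemma 3.3 and $\mathbb E[1/(N'+1)]\le1/(Nq)$ give

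$$\frac13\le\frac{5\rho}\gamma\,\mathbb E(N'+1)^{-1/2}\le\frac{5\rho}{\gamma\sqrt{Nq}}.$$

Thus $q\le450k\rho^2/(n\gamma^2)$. Take a union bound over coordinates, and fix the coins of the posterior sampler. ∎

### 4.2 Try All Subsets

With $k=1$, a user's messages determine $a$ to within $O(\rho/\sqrt n)$. If users send $r$ messages, an attacker can apply $f$ to all of the roughly $n^r$ subsets of that size, as in [AFN+24]. This violates privacy only if $n^r\ll(\sqrt n/\rho)^d$, which never happens for $d=1$. The attack also makes no use of $U$. We need an argument in which the scales compete for the same messages.

## 5 Our Lower Bound

### 5.1 Covers

We use the parameters

$$\theta=\frac1{4(r+1)},\qquad\tau=\frac\theta{32\cdot3^d},\qquad\kappa=\frac1{32r\cdot9^d},\qquad\xi=\frac\theta{4(r+1)2^r}.$$

Our assumptions give $\delta\le\tau$.

**Definition.** A random multiset $Z$, independent of a scale-$j$ user $(a,S)$, *covers* scale $j$ if there is a family $\mathcal S$ of multisets of size at most $r$ such that:

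1. $\Pr[S\in\mathcal S]\ge\theta$;
2. $\Pr[S\in\mathcal S\text{ and }a\in A(S+Z)]\le4\tau$ for every randomized map $A$ from multisets to subsets of $\mathcal A$ of density at most $\tau$.

Suppose $Z$ consists of the messages of $n-1$ other users, whose inputs are independent of $(a,S)$. Then privacy gives condition 2 for every $\mathcal S$, because

$$\Pr[a\in A(S+Z)]\le e^\varepsilon\Pr[a\in A(\mathcal R(0)+Z)]+\delta\le4\tau.\tag{3}$$

### 5.2 Thinning a Cover

A *$p$-thinning* of a multiset keeps each message independently with probability $p$. A *random split* $S=C+P$ assigns each message to $C$ or $P$ by an independent fair coin. We reveal $C$ and hide $P$ in a thinned cover.

**Lemma 5.1.** *Let $1\ge p_0\ge\dots\ge p_r>0$, and put*

$$g_0=\theta/2,\qquad g_{i+1}=\kappa p_ig_i,\qquad\gamma_i=\tfrac12(\tau g_i)^{1/d}.\tag{4}$$

*Suppose $\gamma_r\ge1/n$ and $Z$ covers scale $j$. Then there is a level $i\in\{0,\dots,r\}$ with the following property. For a scale-$j$ user with a random split, and a $p_i$-thinning $Z'$ of $Z$, every estimator of $a$ from $(C,\,P+Z')$ errs by more than $\gamma_i$ with probability at least $\xi$.*

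*Proof.* List the messages of $S+Z$ in uniformly random order, and call the list $Y$. Regard $S$, $C$ and $Z'$ as sets of positions in $Y$.

*Classes.* Fix $Y$. Let $\mu$ be the conditional law of $(S,a)$, restricted to the event $S\in\mathcal S$ and not renormalized. Repeat the following while the remaining mass is at least $g_0$:

- Choose a largest set $K$ of at most $r$ positions such that the remaining outcomes with $S\supseteq K$ have mass at least $g_{|K|}$. The empty set qualifies.
- Remove these outcomes. They form a *class* with core $K$ and level $|K|$.

Less than $\theta/2$ mass remains for each $Y$. So, overall, the outcome lies in a class with probability at least $\theta/2$.

Consider a class with core $K$ and level $i$. Write $\nu$ for its normalized law, $p=p_i$, and $R=S\setminus K$. By maximality of $K$, every nonempty set $E$ of positions satisfies

$$\nu(R\supseteq E)\le(\kappa p)^{|E|}.\tag{5}$$

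Indeed, the left side is zero if $E$ meets $K$ or $i+|E|>r$, and is otherwise at most $g_{i+|E|}/g_i$.

*Estimation within a class.* Give the estimator $Y$, the class, and the position set $V=R\cup Z'$. Partition $\mathcal A$ into half-open cubic cells of side $\gamma_i$. Each has density at most $(2\gamma_i)^d=\tau g_i$. Let $V_0$ contain each position outside $K$ independently with probability $p$. For each cell $Q$,

$$\Pr[a\in Q,\ V=v]=\Pr[V_0=v]\,\psi_Q(v),\qquad\psi_Q(v)=\mathbb E_\nu\big[\mathbf 1[a\in Q,\ R\subseteq v]\,p^{-|R|}\big].$$

We have $\mathbb E\psi_Q(V_0)=\nu(a\in Q)$. For an independent copy $R'$ of $R$, inequality (5) gives

$$\sum_Q\mathrm{Var}\,\psi_Q(V_0)\le\mathbb E\big[p^{-|R\cap R'|}-1\big]\le\mathbb E\sum_{\emptyset\ne E\subseteq R}p^{-|E|}\nu(R'\supseteq E)\le(1+\kappa)^r-1\le2r\kappa.$$

A ball of radius $\gamma_i$ meets at most $3^d$ cells. So any estimate is within $\gamma_i$ of $a$ with probability at most

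$$3^d\,\mathbb E\max_Q\psi_Q(V_0)\le3^d\Big(\max_Q\nu(a\in Q)+\sqrt{2r\kappa}\Big)=3^d\max_Q\nu(a\in Q)+\frac14.\tag{6}$$

*Using privacy.* Let $A(Y)$ be the union, over all classes, of a most likely cell of the class. A level-$i$ class has mass at least $g_i$, so $A(Y)$ has density at most $\tau$. Also, $Y$ is a randomized function of $S+Z$. By condition 2, the probability of lying in a class and in its chosen cell is at most $4\tau$.

Now average (6) over $Y$ and the classes. The probability of lying in a class and defeating the best estimator for that class is at least

$$\frac34\cdot\frac\theta2-3^d\cdot4\tau=\frac\theta4.$$

Some level $i$ accounts for at least $\theta/(4(r+1))$ of this. Finally, conditioned on any classified outcome and on $Z'$, the split has $C=K$ with probability at least $2^{-r}$. On that event, $(C,P+Z')$ is the pair of multisets at positions $K$ and $V$. So every estimator based on this pair fails with probability at least $\xi$. ∎

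### 5.3 A Small Cover Cannot Hide Many Scales

The next lemma tracks the uncertainty about which messages came from the cover. Each hidden user increases it, and its total is limited by the size of the cover.

**Lemma 5.2.** *Let $(a_s,S_s=C_s+P_s)$, $s\in[k]$, be independent users with random splits and $\mathbb E|S_s|\le r+1$. Let $Z'$ be independent of them, with $\mathbb E|Z'|\le k/B$, where $B=17(r+1)/\xi^4$. Then the following cannot both hold for every $s$:*

1. *Some estimator of $a_s$ from $S_1+\dots+S_s$ errs by more than $\gamma$ with probability at most $\xi/2$.*
2. *Every estimator of $a_s$ from $(C_s,\,P_s+Z')$ errs by more than $\gamma$ with probability at least $\xi$.*

*Proof.* With entropy in nats, put

$$F_s=(C_1,\dots,C_k,\ Z'+P_1+\dots+P_s),\qquad\Phi_s=H(Z'\mid F_s).$$

For an upper bound, list the $N$ messages of $Z'+P_1+\dots+P_s$ in random order. Given $F_s$, the list is independent of $Z'$. Given the list, $Z'$ is determined by one indicator per position. Let $h$ be the binary entropy function and $z=\mathbb E|Z'|$. Subadditivity and concavity give $\Phi_s\le\mathbb EN\cdot h(z/\mathbb EN)\le z\ln(e\,\mathbb EN/z)$. Here $\mathbb EN\le z+(r+1)k$, and the resulting bound increases with $z$. Using $\ln(e(1+y))\le2\sqrt y$ for $y\ge1$, we get

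$$\Phi_s\le\frac kB\ln\big(e(1+(r+1)B)\big)\le2k\sqrt{\frac{r+1}B}<\frac{k\xi^2}2.\tag{7}$$

For a lower bound, note that given $C_s$, the pair $(a_s,P_s)$ is independent of $Z'$ and of the other users. Thus $H(Z'\mid F_s,a_s,P_s)=\Phi_{s-1}$, and

$$\Phi_s-\Phi_{s-1}=I(Z';a_s,P_s\mid F_s)\ge I(Z';a_s\mid F_s).$$

The pair $(F_s,Z')$ determines $S_1+\dots+S_s$. By item 1, some estimate $\hat a(F_s,Z')$ fails with probability at most $\xi/2$. Draw $Z^*$ from the law of $Z'$ given $F_s$, using fresh coins. Then $\hat a(F_s,Z^*)$ can be generated from $(C_s,P_s+Z')$ by simulating the other users. By item 2, it fails with probability at least $\xi$.

So the laws of $(F_s,a_s,Z')$ and $(F_s,a_s,Z^*)$ are at total variation distance at least $\xi/2$. Their relative entropy is $I(Z';a_s\mid F_s)$, which is therefore at least $\xi^2/2$ by Pinsker's inequality. Summing over $s$ gives $\Phi_k\ge k\xi^2/2$, contradicting (7). ∎

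### 5.4 Any Number of Messages

We now choose the thinning rates so that the last two lemmas conflict.

**Lemma 5.3.** *Suppose the cost is at most $r+1$, and one random multiset $Z$ with $\mathbb E|Z|\le T$ covers at least $\ell_0>0$ scales, where $T>0$. Then there are $v_0,\dots,v_r\ge1$ with*

$$v_0\le2^{O(r)}\rho,\qquad v_{i+1}\le2^{O(r)}v_i\max\Big\{1,\ \frac T{\ell_0},\ \frac{Tv_i^2}n\Big\}^{1/d},\qquad v_r>\sqrt n.$$

*Proof.* Together with (4), define recursively

$$v_i=\sqrt{\frac{1800d}\xi}\cdot\frac\rho{\gamma_i},\qquad k_i=\min\Big\{\frac{\ell_0}{r+1},\ \frac n{v_i^2}\Big\},\qquad p_i=\min\Big\{1,\ \frac{k_i}{BT}\Big\}.$$

The $v_i$ increase, so the $p_i$ do not. Since $v_{i+1}=v_i(\kappa p_i)^{-1/d}$, the first two claims hold.

Suppose $v_r\le\sqrt n$. Then $\gamma_r\ge1/n$, so Lemma 5.1 assigns a level to each covered scale. Some level $i$ is assigned to at least $k=\lceil k_i\rceil$ scales. Take independent users at $k$ of these scales, in increasing order, and let $Z'$ be a $p_i$-thinning of an independent copy of $Z$. Then $\mathbb E|Z'|\le k/B$, and item 2 of Lemma 5.2 holds with $\gamma=\gamma_i$.

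As $n/v_i^2\ge1$, we have $k\le2n/v_i^2\le n$. Lemma 4.1 then gives item 1, with failure probability at most $900d\rho^2/(\gamma_iv_i)^2=\xi/2$. This contradicts Lemma 5.2. ∎

**Theorem 5.4.** *Under the assumptions of Section 3, every protocol of cost at most $r+\frac12$ has ratio at least $\rho_r/(\log n)^{O(1)}$.*

*Proof.* By Markov's inequality, each user sends at most $r$ messages with probability at least $2\theta$. By (3), the messages of $n-1$ users holding $0$ cover all $\ell$ scales. Apply Lemma 5.3 with $T=(r+1)n$. It gives $v_{i+1}\le\Lambda\varphi(v_i)$ with $\Lambda=2^{O(r)}\log n$. By Lemma 3.4, $\varphi^{(r)}(\Lambda^{3d}v_0)\ge v_r>\sqrt n$. Hence $\rho_r\le\Lambda^{3d}v_0\le\rho(\log n)^{O(1)}$. ∎

### 5.5 Almost One Message

When the cost is close to 1, most of the cover can be discarded. If the other users hold similar values, accuracy lets the attacker recognize their messages.

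**Theorem 5.5.** *Under the assumptions of Section 3, let a protocol have ratio $\rho$ and cost at most $1+\eta$, where $0\le\eta\le\frac12$. Then:*

1. *$\rho\ge\sqrt n/(t_\eta(\log n)^{O(1)})$.*
2. *If $d=1$ and $\rho\le cn^{1/6}$ for a sufficiently small constant $c>0$, then $\eta=\Omega\big(\log U/(\rho\sqrt n\log n)\big)$.*

*Proof.* Take $r=1$, so $\theta=1/8$. Apply Lemma 4.1 to one scale-1 user with $\gamma=1/100$, and let $f_1$ be the first coordinate of the estimator. Divide $(0,1]$ into 20 equal intervals $J_1,\dots,J_{20}$. The message sets $W_h=\{y:f_1(\{y\})\in J_h\}$ are disjoint.

At each scale, at most 7 indices $h$ have $\Pr[S\text{ is a singleton in }W_h]>1/8$. At least 19 indices have $f_1(\emptyset)\notin J_h$. By averaging, we can fix one of the latter for which this probability is at most $1/8$ at $\ell/2$ or more scales. Let $\mathcal S$ consist of the empty multiset and the singletons outside $W_h$. Since $\Pr[|S|\le1]\ge1/4$, these scales have $\Pr[S\in\mathcal S]\ge\theta$.

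Let the other $n-1$ users be scale-1 users, conditioned on the first coordinate of $a$ lying in the middle third of $J_h$. This event has constant probability. So the messages $S^\circ$ of such a user satisfy $f_1(S^\circ)\notin J_h$ with probability $\pi=O(\rho^2/n)$. In particular, $S^\circ$ is empty or a singleton outside $W_h$ with probability at most $\pi$. Moreover,

$$\mathbb E\big[|S^\circ|\,\mathbf 1[|S^\circ|\ge2]\big]\le2\big(\mathbb E|S^\circ|-1+\Pr[S^\circ=\emptyset]\big)\le2(\eta+\pi).$$

Let $Z$ consist of these users' messages outside $W_h$. Then $\mathbb E|Z|\le n(2\eta+3\pi)$. When $S\in\mathcal S$, the multiset $S+Z$ is the transcript with $W_h$ deleted. So by (3), $Z$ covers at least $\ell/2$ scales.

Put $t=\sqrt n/\rho$. Lemma 5.3 with $T=\Theta(\eta n+\rho^2)$ gives $t^d=O(\max\{1,T/\ell,T/t^2\})$. It follows that

$$t^d\min\{\ell,t^2\}=O(\eta n+n/t^2),\tag{8}$$

since (8) is immediate when $t=O(1)$. The two choices for the minimum and the two for the larger summand give the four terms of (1), with $\ell$ in place of $L$. This proves item 1.

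For item 2, we have $t\ge n^{1/3}/c$. For small $c$, the value $t^3$ exceeds the right side of (8), so the minimum is $\ell$. Also $n/t^2\le c^3t$ can be absorbed into the left side. Thus $\eta n=\Omega(t\ell)$. ∎

## 6 Matching Protocols

Always answering $0$ has ratio $n$. So we may assume $\log(nL)\le n^c$ for any small constant $c>0$ of our choice, since otherwise $n\lesssim1$.

### 6.1 Domain Partitioning

Following [DLF+24], a user with $x\ne0$ takes the *label* $j=\lceil\log\|x\|\rceil$ and the *mantissa* $a=x/2^j\in[0,1]^d$. A user with $x=0$ takes $j=0$ and $a=0$. There are $O(L)$ labels. Let $\sigma_j$ be the sum of the mantissas with label $j$.

**Lemma 6.1.** *If $\|\hat\sigma_j-\sigma_j\|\le\alpha$ for all $j$, then $\sum_{j:\|\hat\sigma_j\|>\alpha}2^j\hat\sigma_j$ is within $8\alpha\,\mathrm{Max}(D)$ of $\mathrm{Sum}(D)$.*

*Proof.* Labels with $\sigma_j=0$ are dropped and cause no error. Any other label has $2^j<2\,\mathrm{Max}(D)$ and causes error at most $2\alpha2^j$. Sum the geometric series. ∎

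Given integer bases $b_1,b_2,\dots$, put $G_i=b_1\cdots b_i$ and $G_0=1$, and let $G$ be the product of all the bases. Each user rounds each coordinate of $a$, without bias, to an adjacent multiple of $1/G$. By Hoeffding's inequality, with probability $9/10$ this changes every $\sigma_j$ by $\lesssim\sqrt n/G$. The rounded mantissa is written as $\sum_iz_i/G_i$, with digits $z_i\in\{0,\dots,b_i\}^d$.

### 6.2 Sending One Digit

Suppose each user has a label $j$ and a digit $z\in\{0,\dots,b\}^d$. We want the sum of $z/b$ for every label. Let $\lambda$ be a sufficiently large power of $\log n$. We use two protocols.

**Hash$(b,M)$.** Round $M$ up to a power of two that is at least 2. Fix a pairwise independent family of maps from labels to $[M]$.

- Each user draws a fresh map $h$ and sends $(h,h(j),z)$.
- Each user also sends $\mathrm{Poi}(\lambda M(b+1)^d/n)$ uniformly random triples.
- For label $j$, the analyzer sums the following score over all triples $(h,y,z)$:

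$$\frac zb\cdot\frac{M\,\mathbf 1[h(j)=y]-1}{M-1}.\tag{9}$$

**Tag$(b)$.** Write the coordinates of a digit in binary, and let $e$ range over all bit positions of all coordinates.

- Each user sends their pair $(j,z)$.
- For every possible pair $(j,z)$, each user sends $\mathrm{Poi}(\lambda/n)$ dummies. A dummy is the message $(j,z)$ together with a token $[j,e]$ for each position $e$ where $z$ has a 1.
- For every $j$ and $e$, each user sends $\mathrm{Poi}(\lambda/n)$ further tokens $[j,e]$.
- Let $\Delta_{j,e}$ be the number of messages $(j,z)$ with a 1 in position $e$, minus the number of tokens $[j,e]$. The analyzer combines the values $\Delta_{j,e}+\lambda$ with their binary weights and divides by $b$.

**Lemma 6.2.** *There is $\Lambda=(\log nL)^{O(1)}$ such that, for $1\le b,M\le n$, both protocols are $(\varepsilon/r,\delta/r)$-DP and satisfy the following. The error bounds hold for all labels at once with probability $1-1/(10r)$.*

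1. *Hash has cost at most $1+\Lambda Mb^d/n$. If this is at most 2, its error is at most $\Lambda\sqrt{n/M}$.*
2. *Tag has cost at most $1+\Lambda Lb^d/n$ and error at most $\Lambda$.*

*Proof.* The costs follow from the descriptions.

For privacy of Hash, a user's real message is uniform on a set that receives $\lambda$ random triples in expectation. Apply Lemma 3.1 once to remove the message and once to add its replacement.

For privacy of Tag, the transcript is determined by the counts of the pairs $(j,z)$ and by the $\Delta_{j,e}$. Each pair count is a true count plus $\mathrm{Poi}(\lambda)$. The dummies cancel in $\Delta_{j,e}$, leaving a true count minus $\mathrm{Poi}(\lambda)$. All these Poisson variables are independent. Changing one input changes $O(\log n)$ true counts, each by 1. Apply Lemma 3.1 to singletons, and compose.

For utility of Hash, a user with label $j$ contributes exactly $z/b$ to (9). Every other message contributes an independent term with mean zero, norm at most 1, and variance at most $1/(M-1)$ per coordinate. With high probability there are $O(n)$ messages, and Bernstein's inequality applies.

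For utility of Tag, each bit count has error $\lesssim1$ by Poisson tail bounds, and the binary weights in a coordinate sum to at most $2b$. In both cases we finish with a union bound over labels. ∎

### 6.3 Any Number of Messages

Later digits have smaller weights, so they tolerate more hash collisions and can use larger bases.

**Theorem 6.3.** *Under the assumptions of Section 3, there is a protocol with cost at most $r+1/\log n$, ratio $\lesssim\rho_r$, and messages of $O(\log nL)$ bits.*

*Proof.* Put $\Lambda'=\Lambda r\log n$ and $w_0=(2\Lambda')^{3d}\rho_r$. Since $\rho_r\le n^{d/(2d+4)}$, we may assume $w_0<\sqrt n$. As long as $w_{i-1}<\sqrt n$, set

$$b_i=\Big\lfloor\big(\max\{n/L,\ w_{i-1}^2\}/\Lambda'\big)^{1/d}\Big\rfloor\ge1,\qquad w_i=w_{i-1}b_i=w_0G_i.$$

Then $w_i\ge\varphi(w_{i-1})/(2\Lambda')$. By Lemma 3.4 with $v_i=\varphi^{(i)}(\rho_r)$, the process stops after at most $r$ digits.

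Send digit $i$ by Tag$(b_i)$ if the maximum is $n/L$, and by Hash$(b_i,\,n/w_{i-1}^2)$ otherwise. Messages carry the index $i$. Privacy follows by composition. For communication, each digit has overhead at most $\Lambda/\Lambda'=1/(r\log n)$.

For utility, the error of digit $i$ enters $\hat\sigma_j$ with weight $1/G_{i-1}$. It therefore contributes at most $\Lambda w_{i-1}/G_{i-1}=\Lambda w_0$. Rounding contributes $\lesssim\sqrt n/G\le w_0$. Apply Lemma 6.1. ∎

### 6.4 Almost One Message

**Theorem 6.4.** *Under the assumptions of Section 3, for $0\le\eta\le\frac12$ there is a protocol with cost at most $1+\eta$, ratio $\lesssim1+\sqrt n/t_\eta$, and messages of $O(\log nL)$ bits. For $\eta=0$, every user sends exactly one message.*

*Proof.* Use one digit with base $b=\lfloor\min\{t_\eta,\sqrt n\}/\Lambda\rfloor$. We may assume $b\ge2$. By Lemma 6.1, it suffices to estimate the digit sums with error $\lesssim\sqrt n/b$.

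If the first term of (1) is largest, use Tag$(b)$. If the second is largest, use Hash$(b,b^2)$. Lemma 6.2 gives overhead at most $\eta$ and the required error.

In the other two cases, each user sends one message. The real message is $(j,z)$ if the third term is largest, and $(h,h(j),z)$ with $M=\Theta(b^2)$ if the fourth is. With probability $q=1/b^2$, the user replaces it by a uniform message.

For privacy, the likelihood ratios are $O(Lb^{d+2})$ and $O(b^{d+4})$, respectively. In each case this is $O(n/\Lambda)$, so Lemma 3.2 applies when $\Lambda$ is chosen large enough.

For utility, score a message $(j',z)$ for label $j$ by $(z/b)\mathbf 1[j'=j]$, and a hashed message by (9). A user's expected score is $1-q$ times their true contribution, plus a known constant. The score is bounded, with variance $O(1/b^2)$ per coordinate. Subtract the constant, divide by $1-q$, and apply Bernstein's inequality with a union bound over labels. ∎

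## 7 One- and High-Dimensional Sum Estimation

It remains to evaluate the rates, still under the assumptions of Section 3.

**One dimension.** Setting $d=1$ in (1) gives the first two rows of Table 1. In (2), we have $\varphi(u)^2\ge n/L$ for $u\ge1$, so every step after the first cubes its argument. The condition defining $\rho_r$ becomes $u\max\{n/L,u^2\}\ge n^{1/(2\cdot3^{r-1})}$. This gives the third row.

**Large domains.** Let $L\ge n$. Then $t_0=n^{1/(d+4)}$, so one message gives ratio $n^{1/2-1/(d+4)}$. Compared with the worst-case rate of [AFN+24], an unknown scale costs as much as two extra dimensions. Also $\varphi(u)=u^{1+2/d}$, so $\rho_r=n^{\frac12(d/(d+2))^r}$.

**Corollary 7.1.** *Under the assumptions of Section 3, let $n\le\log U\le n^{O(1)}$. For every sufficiently large constant $c$, the least cost of a protocol with ratio $(\log n)^c$ is*

$$\log_{1+2/d}\frac{\log n}{\log\log n}\pm O(1).$$

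*Proof.* Let $r^*$ be the main term, rounded up. Then $\rho_{r^*}\le\log n$, and Theorem 6.3 gives the upper bound. If cost $r\le r^*$ suffices, Theorem 5.4 gives $\rho_r\le(\log n)^{O(1)}$, which forces $r\ge r^*-O(1)$. ∎

For comparison, in one dimension two rounds achieve ratio $\lesssim1$ with $2+o(1)$ messages in total. The first round estimates the label frequencies of nonzero inputs by [LWY22], and selects the largest label whose estimate exceeds the error bound. The second sums the clipped inputs by [GKM+21].

**One message per dimension.** For fixed $d$, the vector protocol of [DLF+24] uses $d+o(1)$ messages up to $L\approx\sqrt n$. Let $L\le n$ and start (2) at $u=1$. Each of the first $\lceil d/2\rceil$ steps multiplies by $(n/L)^{1/d}$, and each later step raises to the power $1+2/d$. Hence $\rho_d=1$ exactly when $L\le n^{1-s_d}$, where

$$s_d=\frac d{2\lceil d/2\rceil}\Big(1+\frac2d\Big)^{-\lfloor d/2\rfloor}.$$

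So for ratio $\mathrm{polylog}(n)$ with $d+o(1)$ messages, the exponent $1/2$ is optimal for $d=1,2$. It improves to $11/20$ for $d=3$, and the optimal exponents tend to $1-1/e$ as $d$ grows.

## 8 Conclusion

We have determined, up to factors polynomial in $\log n$ and $\log\log U$, the best instance-specific error of one-round shuffled summation for the message budgets in Table 1 and in every fixed dimension. For scalar sums with almost one message and a polylogarithmic ratio, the protocol of [DLF+24] has essentially optimal overhead. On very large domains, merging the two rounds of clipping raises the cost from a constant to $\Theta(\log\log n)$.

Our proofs do not cover public coins, user-dependent randomizers, or a dimension that grows with $n$. The exact logarithmic factors also remain open, as does the optimal ratio with exactly $r\ge2$ messages and no overhead.
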